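# When can two infinitely divisible laws with small jumps be told apart?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One infinitely divisible vector is observed in dimension $d$. Its coordinates may be arbitrarily dependent, and after standardization its jumps have norm at most $R\to0$. We compare finitely many candidate laws with the same mean and covariance. Under a smoothness condition, and if $\log d=o(R^{-2/3}\log(1/R))$, the experiment is asymptotically equivalent to observing all the cumulant tensors in Gaussian noise. In particular, the total variation distance between two candidates is $2\Phi(\delta/2)-1+o(1)$, where $\delta$ is an explicit Hilbert distance between their Lévy measures. Neither law has to be close to a Gaussian law, and the number of cumulants that matter may tend to infinity. The formula can fail as soon as $\log d$ is of larger order.

We apply this to compound Poisson processes and their long memory fractional versions, sampled with step $\Delta\gg(\log T)^3$ over $[0,T]$. For bounded jumps whose density is bounded below on an interval, two Lévy measures whose moments first differ at order $k\ge3$ become indistinguishable exactly when $T=o(\Delta^{k-1})$.

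**AMS subject classifications:** 62B15, 60E07, 62M99.
**Keywords:** Infinitely divisible law, Macroscopic sampling, Information loss, Long memory, Total variation.

## 1 Introduction

### 1.1 Motivation and statistical setting

A compound Poisson process recorded at times $\Delta,\dots,n\Delta$, with $n=\lfloor T/\Delta\rfloor$, looks more and more Gaussian as $\Delta$ grows. Duval [7] asked how much of the jump law survives when both $\Delta$ and $n$ tend to infinity. She built pairs of processes whose Lévy measures share their moments of orders $1,\dots,k-1$. She showed that they cannot be told apart if $T\ll\Delta^{k/2}$, up to a logarithmic factor. Her discussion leaves open general results in the positive direction, long range dependence, and multivariate data.

These three problems can be treated together by viewing the whole record as a single vector. Any finite set of linear observations of a Lévy process is an infinitely divisible vector. After standardization, macroscopic sampling means that each jump has a small effect on this vector, while the dimension is very large.

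**Definition 1.** *For $d\ge1$ and $0<R<1$, let $\mathcal I_d(R)$ be the set of laws on $\mathbb R^d$ with cumulant function*
$$\psi(\theta)=\log\mathbb E\,e^{\langle\theta,X\rangle}=\tfrac12\langle A\theta,\theta\rangle+\int\big(e^{\langle\theta,x\rangle}-1-\langle\theta,x\rangle\big)\nu(dx),\tag{1}$$
*where $A\succeq0$, the Lévy measure $\nu$ is carried by $\{0<|x|\le R\}$, and $A+\int xx^\top\nu(dx)=I$. We call $A$ the Gaussian part.*

For $k\ge3$ the $k$th cumulant is the tensor $\kappa_k=\int x^{\otimes k}\nu(dx)$. Tensors carry the Euclidean norm $\|\cdot\|$. We write $\gamma_s=\mathcal N(0,sI)$, and $P^{*c}$ for the law with cumulant function $c\psi$. The total variation distance is $d_{TV}(P,P')=\frac12\|P-P'\|_1$, and $\Phi$ is the standard normal distribution function.

All members of $\mathcal I_d(R)$ have the same Gaussian approximation. Duval's questions then take the following form.

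i) How well can two members of $\mathcal I_d(R)$ be distinguished from one observation?

ii) Which Gaussian experiment, if any, carries the same information?

### 1.2 Main results

For $P,P'\in\mathcal I_d(R)$, and with $e_3(z)=e^z-1-z-z^2/2$, set
$$\delta(P,P')^2=\sum_{k\ge3}\frac{\|\kappa_k-\kappa_k'\|^2}{k!}=\iint e_3(\langle x,y\rangle)\,(\nu-\nu')(dx)\,(\nu-\nu')(dy).\tag{2}$$
Our answer to **i)** is
$$d_{TV}(P,P')=2\Phi\big(\delta(P,P')/2\big)-1+o(1).\tag{3}$$
It holds under a smoothness condition that rules out lattice effects, in the range
$$R\to0,\qquad \log d=o\big(R^{-2/3}\log(1/R)\big).\tag{4}$$

- Theorem 2, the main result, gives (3) and answers **ii)** under these conditions. For a finite family of laws, the data are asymptotically equivalent to the cumulant tensors observed in Gaussian noise.
- Theorem 3 shows that the order of $\log d$ in (4) cannot be increased.
- Theorem 1 applies (3) to macroscopic sampling, with or without long memory. For bounded jumps with a density bounded below on an interval, the threshold for the $k$th moment is $T\asymp\Delta^{k-1}$.

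The closest earlier result is that of Carpentier, Duval and Mariucci [3]. They bound the distance between independent scalar increments and a Gaussian sample, from above and below, through the third and fourth cumulants. For independent increments and a Gaussian reference, the thresholds $\Delta^2$ and $\Delta^3$ are theirs. Duval and Hoffmann [8] treat a one-parameter model. Chi [4] obtains total variation upper bounds from matching cumulants in fixed dimension. Duval and Kappus [9] and Coca [5] discuss estimation when $\Delta$ is at most logarithmic in $T$.

Related phenomena are known elsewhere. The third and fourth cumulants govern normal approximation on a Wiener chaos (Nourdin and Peccati [15]). A profile like (3) describes the transition from Wishart to Gaussian matrices (Rácz and Richey [16]). De and Kunisky [6] use cumulants to study testing in high-dimensional central limit theorems, and Zhilova [19] uses total variation bounds after a fixed Gaussian convolution. The exponential kernel and its expansion in moment tensors are familiar for Gaussian mixtures [10, 2]. To our knowledge, no previous result gives the limiting distance between two general non-Gaussian infinitely divisible laws in growing dimension.

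Section 2 presents the example and Section 3 the general results. Their scope is discussed in Section 4. The proofs occupy Section 5 and the Appendix.

## 2 Information loss: An example with long memory

### 2.1 Building up the model

Fix $\Lambda\ge2$. Let $\mathcal P_\Lambda$ be the set of Lévy densities $h$ that are supported in $[-\Lambda,\Lambda]$, have mass at most $\Lambda$, and satisfy $h\ge1/\Lambda$ on some interval of length $1/\Lambda$. Write $m_k=\int u^kh(u)du$. Let $L$ be the two-sided compensated compound Poisson process with Lévy density $h$. We also allow the *Brownian driver*, which is a Brownian motion of variance $m_2$, with the convention $m_k=0$ for $k\ge3$.

For $H\in[1/2,1)$, consider the fractional Lévy process of Marquardt [14],
$$X^H_t=\int\big((t-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big)dL_u,$$
where $X^{1/2}=L$. For $H>1/2$ its increments have long memory. With the Brownian driver it is a fractional Brownian motion. We observe
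$$\big(X^H_\Delta,\dots,X^H_{n\Delta}\big),\qquad n=\lfloor T/\Delta\rfloor.\tag{5}$$

The increments are proportional to $\int g_i\,dL$, where $g_i(t)=g(i-t/\Delta)$ and $g(x)=x_+^{H-1/2}-(x-1)_+^{H-1/2}$. For $H=1/2$ this means $g=\mathbf 1_{(0,1]}$. Let $\Gamma(t,t')$ be the kernel of the orthogonal projection of $L^2(\mathbb R)$ onto the span of $g_1,\dots,g_n$. For two drivers with the same $m_2$, put
$$\delta^2=\sum_{k\ge3}\frac{(m_k-m_k')^2}{k!\,m_2^k}\,\Gamma_k,\qquad \Gamma_k=\iint\Gamma(t,t')^k\,dt\,dt'.\tag{6}$$
When $H=1/2$, we have $\Gamma_k=n\Delta^{2-k}$.

### 2.2 Exact thresholds

**Theorem 1.** *Fix $H\in[1/2,1)$, and let $T\to\infty$ with $T/\Delta\to\infty$ and $\Delta/(\log T)^3\to\infty$. Let $P,P'$ be the laws of (5) under two drivers with the same $m_2$, each Brownian or given by a member of $\mathcal P_\Lambda$.*

1. *Uniformly over such pairs, $d_{TV}(P,P')=2\Phi(\delta/2)-1+o(1)$, with $\delta$ given by (6).*

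2. *Suppose the drivers do not depend on $T$, and let $k\ge3$ be the first order at which $m_k\ne m_k'$. There is a constant $c_k(H)\in(0,\infty)$, with $c_k(1/2)=1$, such that*
$$d_{TV}(P,P')=2\Phi\bigg(\frac{|m_k-m_k'|}{2}\sqrt{\frac{c_k(H)\,T}{k!\,m_2^k\,\Delta^{k-1}}}\bigg)-1+o(1).\tag{7}$$

3. *The experiment (5), indexed by $h\in\mathcal P_\Lambda$, is asymptotically equivalent to the one with Brownian driver of variance $m_2(h)$ if and only if $T=o(\Delta^2)$. For the subclass of even densities, the condition is $T=o(\Delta^3)$.*

So long memory does not affect the order of the thresholds.

**Remark 1.** The parametric example of [7] has exponential jumps and is not covered, but it provides a check. Insert $m_2=2\lambda/\beta^2$ and $m_3=6\lambda/\beta^3$ in the term $k=3$ of (6), and move at unit speed along a curve on which $m_2$ is constant. The resulting information is $3n/(\Delta(4\beta^2\lambda+16\lambda^3))$. This is the leading term of the small eigenvalue in [7, Proposition 1].

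## 3 Identifiability loss for infinitely divisible laws

### 3.1 An asymptotic equivalence result

#### 3.1.1 Building up the experiments

The quantities $d$, $R$ and the laws below depend on an index that tends to infinity and is omitted. Fix $r\ge2$, and let $\mathcal E=\{P_1,\dots,P_r\}$ with $P_i\in\mathcal I_d(R)$. Let $\mathcal G$ be the experiment in which one observes, under parameter $i$,
$$Y_k=\kappa_k(P_i)+\sqrt{k!}\,Z_k,\qquad k\ge3.\tag{8}$$
All the entries of the tensors $Z_k$ are independent standard normal variables.

Set $s=10^4R^2\log(d/R)$ and $\varepsilon=R^{2/3}$. Under (4), $s=o(\varepsilon)$. We use either of two smoothness conditions.

**(a)** Every $P_i$ has Gaussian part at least $sI$.

**(b)** For every $i$ there is a probability measure $Q_i$ with $d_{TV}(P_i^{*\varepsilon},\gamma_s*Q_i)\to0$.

Condition (a) asks for a vanishing proportion of Gaussian noise. Condition (b) is meant for pure jump models, and is verified in Proposition 1. The law $\gamma_1$ satisfies both.

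#### 3.1.2 Statement of the result

**Theorem 2.** *Assume (4), and either* (a) *or* (b)*. Then the Le Cam distance between $\mathcal E$ and $\mathcal G$ tends to zero. In particular, (3) holds for every pair $P_i,P_j$.*

#### 3.1.3 Interpretation

The theorem assumes no independence, stationarity or mixing. It also does not assume that the $P_i$ are near $\gamma_1$. For instance, take $m_3=m_3'\ne0$, $m_4\neq m_4'$ and $T\asymp\Delta^3$ in Theorem 1. Both laws are then asymptotically singular to their Gaussian approximation, yet their mutual distance is given by (3). A comparison passing through the Gaussian law gives no information in that case.

The cumulants that can contribute to (2) have order up to a multiple of $1+\log d/\log(1/R)$. This is unbounded when $d$ grows faster than every power of $1/R$. Under (a), and for bounded $\delta$, the proof also identifies the log-likelihood ratio with an explicit polynomial of the observation; see (18).

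### 3.2 Limits of the equivalence

**Theorem 3.** *Suppose that $R\to0$ and $\log d/(R^{-2/3}\log(1/R))\to\infty$. There are $P,P'\in\mathcal I_d(R)$, with independent coordinates and Gaussian parts at least $I/2$, such that $\delta(P,P')\to\infty$ and $d_{TV}(P,P')\to0$.*

**Remark 2.** Condition (a) is no longer sufficient if $10^4$ is replaced by $10^{-2}$. Take $d=\lceil1/R\rceil$ independent coordinates of variance one. Let each be the sum of a compensated Poisson variable with jumps $R$ and a Gaussian variable of variance $R^2\log(d/R)/100$. Then $\delta(P,\gamma_1)^2=O(dR^2)\to0$. At frequency $2\pi/R$, the characteristic function of a coordinate has modulus $(R/d)^{\pi^2/50}\gg d^{-1/2}$. The empirical characteristic function therefore separates $P$ from $\gamma_1$.

### 3.3 Linear observations of a compound Poisson process

Let $g_1,\dots,g_n\in L^2(\mathbb R)$ be any linearly independent functions. Let $V$ be their span and $v=(v_1,\dots,v_n)$ an orthonormal basis of $V$. For a given $m_2$, observing $(\int g_i\,dL)_{i\le n}$ amounts to observing the standardized vector $X=m_2^{-1/2}\int v\,dL$.

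**Proposition 1.** *Let $T\to\infty$, $\Delta\le T$ and $\Delta/(\log T)^3\to\infty$. Suppose there are a constant $C_1$ and a set $\mathcal T\subset\mathbb R$ of measure at most $T^{C_1}$ such that*
$$\|\phi\|_\infty^2\le\frac{C_1}{\Delta}\int_{\mathbb R}\phi^2\quad\text{and}\quad\int_{\mathcal T}\phi^2\ge\frac12\int_{\mathbb R}\phi^2\qquad\text{for all }\phi\in V.\tag{9}$$
*Then, uniformly in $h\in\mathcal P_\Lambda$, the law of $X$ belongs to $\mathcal I_n(R)$ with $R\asymp\Delta^{-1/2}$, and (4) and* (b) *hold. For two drivers with the same $m_2$, the distance (2) is given by (6).*

## 4 Discussion

**The multivariate case.** Consider $n$ increments of centered $p$-dimensional Lévy processes with covariance $I_p$ per unit time. Suppose the jumps have norm at most $B$ and the Brownian covariance is at least a fixed positive multiple of $I_p$. Then $d=np$ and $R=B/\sqrt\Delta$, where $p$ and $B$ may grow. Under (4), condition (a) holds, and Theorem 2 applies with
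$$\delta^2=n\Delta^2\iint e_3\big(\langle x,y\rangle/\Delta\big)(\nu-\nu')(dx)(\nu-\nu')(dy).$$
Here $\nu,\nu'$ are the Lévy measures per unit time. For fixed $p$ and $B$ and $n\to\infty$, condition (4) reads $\Delta\gg(\log n/\log\log n)^3$.

**The method.** Comparing two laws requires bounds on high derivatives of their densities, with constants free of the dimension. The Gaussian part is too small to provide them. Integration by parts on the Poisson space gives good bounds, but for polynomials in $\nabla\psi(\theta)$ instead of $\theta$. We therefore invert $\nabla\psi$ as a power series, and use the Gaussian part only to absorb a remainder of high order.

The tools are classical: chaos expansions [11, 12], Appell polynomials, Cauchy's majorants and Hellinger transforms [13]. Proposition 1 uses the usual splitting of a smooth component from a density bounded below, as in [1].

**What is not covered.** We assume bounded jumps and a common mean and covariance. In particular, the results of [7] for unbounded jumps are not special cases of ours, and stable limits are not addressed. Theorem 2 concerns families of fixed size, although their members may vary with the index. It does not assert equivalence over all of $\mathcal I_d(R)$ at once. The boundary case $\log d\asymp R^{-2/3}\log(1/R)$ remains open.

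## 5 Proof

### 5.1 Proof of Theorem 2

#### Preparation

Put
$$\ell=\log(1/R),\qquad K=3+\lceil\log d/\ell\rceil,\qquad\rho=K^{3/2}R.$$
Condition (4) says that $\rho\to0$. We assume that $\rho$ is below a small absolute constant. In this subsection $C$ denotes absolute constants.

Write a power series as $F(\theta)=\sum_k\langle F_k,\theta^{\otimes k}\rangle$ with $F_k$ symmetric. Let $F_{\le m}$ be its truncation at degree $m$, and let
$$\|F\|_{\mathcal F}^2=\sum_kk!\,\|F_k\|^2.$$
Thus $\delta(P,P')=\|\psi'-\psi\|_{\mathcal F}$. We have $\|\kappa_k\|^2=\iint\langle x,y\rangle^k\nu(dx)\nu(dy)$ and $\iint\langle x,y\rangle^2\nu(dx)\nu(dy)\le d\le R^{3-K}$. Hence
$$\|\kappa_k\|\le\sqrt d\,R^{k-2}\quad(k\ge3),\qquad\sqrt d\,R^{k-2}\le R^{k/2}\quad(k>K).\tag{10}$$
In particular, the terms $k>K$ contribute $O(R^4)$ to (2).

For an entire function $F$ and a probability measure $\mu$, let $F\cdot\mu$ be the finite signed measure with Fourier transform $F(i\xi)\widehat\mu(\xi)$, when it exists. If the cumulant functions of two infinitely divisible laws $Q,Q'$ differ by $F$, then
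$$\|\mu*Q'-\mu*Q\|_1\le\|F\cdot\mu\|_1.\tag{11}$$
Indeed, Fourier transforms show that the difference equals $\int_0^1(F\cdot\mu)*Q^{*(1-t)}*Q'^{*t}\,dt$.

We also use formal series $\Psi(\theta)=\sum_a\Psi_a\theta^{\otimes a}$, where the $\Psi_a$ are linear maps from $(\mathbb R^d)^{\otimes a}$ to a Hilbert space. Write $\Psi\prec f$, for $f(z)=\sum f_az^a$, if these maps can be chosen with operator norms at most $f_a$. For a scalar series $F$ this means $\|F_a\|\le f_a$. Operator norms multiply under Hilbert tensor products. Therefore $\prec$ is preserved by sums, by tensor products, and by substitution of series without constant term.

#### Technical Lemmas

Let $b(z)=(e^{Rz}-1)/R$. Let $\chi$ be the series without constant term that solves
$$\chi=z+\sum_{a\ge2}R^{a-1}\chi^a/a!.$$
Its coefficients are nonnegative and $b\prec\chi$. We write $[z^j]$ for the coefficient of $z^j$.

**Lemma 1.** *We have $\chi(1/(4R))\le1/(2R)$ and*
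$$\sqrt{j!/k!}\;[z^j]\chi^k\le e\,(4\rho)^{j-k},\qquad1\le k\le j\le K.\tag{12}$$

*Proof.* Iterating the defining equation from $0$ gives series whose coefficients increase to those of $\chi$. By induction their values at $1/(4R)$ are at most $1/(2R)$, since $\frac14+e^{1/2}-\frac32<\frac12$.

The function $\chi(z)/z$ is convex on $[0,1/(4R)]$. It equals $1$ at zero and is at most $2$ at the other end. It is thus at most $1+1/k$ at $1/(4kR)$, and its $k$th power there is at most $e$. So $[z^j]\chi^k\le e(4kR)^{j-k}$. Finally, $j!/k!\le K^{j-k}$. □

Let $P\in\mathcal I_d(R)$. Realize $X\sim P$ as the sum of a Gaussian vector and a compensated Poisson integral, and set $\mathfrak H=\mathbb R^d\oplus L^2(\nu)$. We use two standard facts about the multiple integrals $I_k$ on $\mathfrak H^{\otimes k}$ [11, 12]. First, integrals of different orders are orthogonal, and $\mathbb EI_k(u)^2=k!\|\widetilde u\|^2$, where $\widetilde u$ is the symmetrization of $u$. Second,
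$$e^{\langle\theta,X\rangle-\psi(\theta)}=\sum_{k\ge0}\frac{I_k(e_\theta^{\otimes k})}{k!},\qquad e_\theta=\big(A^{1/2}\theta,\;x\mapsto e^{\langle\theta,x\rangle}-1\big).\tag{13}$$

Define $S_a:(\mathbb R^d)^{\otimes a}\to\mathfrak H$ by
$$S_1u=(A^{1/2}u,\langle u,x\rangle),\qquad S_au=(0,\langle u,x^{\otimes a}\rangle)\quad(a\ge2).$$
The map $S_1$ is an isometry because $P$ has covariance $I$. For $a\ge2$, view $u$ as a linear map from $\mathbb R^d$ to $(\mathbb R^d)^{\otimes(a-1)}$. Then
$$\|S_au\|^2\le R^{2a-2}\int\|ux\|^2\nu(dx)\le R^{2a-2}\|u\|^2.$$
Since $e_\theta=\sum_{a\ge1}S_a\theta^{\otimes a}/a!$ and $\nabla\psi(\theta)=S_1^*e_\theta$, we get $e_\theta\prec b$ and $\nabla\psi\prec b$. For tensors $u,u'$ of orders $a,a'\ge1$ with $a+a'\ge3$, we also get
$$|\langle\kappa_{a+a'},u\otimes u'\rangle|=|\langle S_au,S_{a'}u'\rangle|\le R^{a+a'-2}\|u\|\|u'\|.\tag{14}$$

To a polynomial $F$ we attach a random weight and an Appell polynomial:
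$$w(F)=\sum_kI_k(S_1^{\otimes k}F_k),\qquad U_P(F)(x)=F(\partial_\theta)\,e^{\langle\theta,x\rangle-\psi(\theta)}\big|_{\theta=0}.$$

**Lemma 2.** *For every polynomial $F$, we have $\|w(F)\|_{L^2}=\|F\|_{\mathcal F}$. The measure $(F\circ\nabla\psi)\cdot P$ exists and has density $\mathbb E[w(F)\mid X=x]$ with respect to $P$. If $F$ has degree at most $K$, then*
$$\|U_P(F)(X)-w(F)\|_{L^2}\le C\rho\|F\|_{\mathcal F},\qquad\|U_P(F)\|_{L^2(P)}\le2\|F\|_{\mathcal F}.$$

*Proof.* The first claim follows from the isometries. By (13),
$$\mathbb E\big[w(F)e^{\langle\theta,X\rangle}\big]=F(S_1^*e_\theta)e^{\psi(\theta)}=F(\nabla\psi(\theta))e^{\psi(\theta)}.$$
Both sides are entire in $\theta$, which gives the second claim.

Now apply $F(\partial_\theta)$ to (13) at $\theta=0$. The coefficient $F_k$, $k\ge1$, contributes to the chaoses of orders $1\le j\le k$. Its contribution of order $k$ is $I_k(S_1^{\otimes k}F_k)$. Since $e_\theta^{\otimes j}\prec\chi^j$, its contribution of order $j<k$ has $L^2$ norm at most
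$$\frac{k!}{j!}\sqrt{j!}\;[z^k]\chi^j\,\|F_k\|\le e(4\rho)^{k-j}\sqrt{k!}\,\|F_k\|,$$
by (12). Orthogonality and Young's inequality for sequences give the bound $C\rho\|F\|_{\mathcal F}$. The last inequality follows. □

Lemma 2 for $\gamma_1$, followed by scaling and convolution, shows that any law $\mu$ with Gaussian part at least $\sigma^2I$ satisfies
$$\|F\cdot\mu\|_1\le\sum_k\sqrt{k!}\,\sigma^{-k}\|F_k\|\tag{15}$$
for every entire $F$ for which the sum is finite.

The next lemma is the main step. It removes the factors $\sigma^{-k}$, provided that
$$A\succeq4000\,R^2\log(d/R)\,I.\tag{16}$$

**Lemma 3.** *Let $P\in\mathcal I_d(R)$ satisfy (16). Let $D$ be the difference of the cumulant functions of any two members of $\mathcal I_d(R)$. Then $D\cdot P$ exists and*
$$\big\|D\cdot P-U_P(D_{\le K})\,P\big\|_1\le C\rho\,(1+\|D\|_{\mathcal F}).$$

*Proof.* The series $\nabla\psi$ has no constant term and its linear part is the identity. It thus has a two-sided formal inverse $G$, determined by $G=\mathrm{id}-(\nabla\psi-\mathrm{id})\circ G$. Induction on the degree gives $G\prec\chi$. Put $E=D\circ G$, so that $E\circ\nabla\psi=D$ formally.

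Let $M=\sqrt d/R^2$. By (10), $D\prec2Me^{Rz}$, and so $E\prec2Me^{R\chi(z)}$. Evaluating at $z=1/(4R)$ gives
$$\|E_j\|\le4M(4R)^j.$$
Let $J=\lceil K\ell\rceil$. Then $K<J\le5\log(d/R)$ and $Me^{-J}\le MR^K\le R$. Decompose
$$D=E_{\le J-1}\circ\nabla\psi+N.$$
The remainder $N$ is entire and has no term of degree less than $J$.

*Bounding the main term.* For $j\le K$, inequality (12) gives
$$\sqrt{j!}\,\|E_j-D_j\|\le\sum_{k<j}e(4\rho)^{j-k}\sqrt{k!}\,\|D_k\|.$$
By Young's inequality, $\|E_{\le K}-D_{\le K}\|_{\mathcal F}\le C\rho\|D\|_{\mathcal F}$.

For $K<j<J$, inequality (10) gives $\sqrt{j!}\,\|E_j\|\le4(16RJ)^{j/2}$. Here $j\ge4$, and $RJ\le2\rho^{2/3}R^{1/3}\ell\le C\rho^{2/3}$. These terms therefore sum to at most $C\rho$. By Lemma 2,
$$\big\|w(E_{\le J-1})-U_P(D_{\le K})(X)\big\|_{L^2}\le C\rho(1+\|D\|_{\mathcal F}).$$
Conditioning on $X$ gives the same bound for $\|(E_{\le J-1}\circ\nabla\psi)\cdot P-U_P(D_{\le K})P\|_1$.

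*Bounding the remainder.* Since $\nabla\psi\prec R^{-1}e^{Rz}$,
$$N\prec2Me^{Rz}+4M\sum_{i<J}4^ie^{iRz}\prec4M\,4^Je^{JRz}.$$
Apply (15) with $\sigma^2=4000R^2\log(d/R)\ge256eJR^2$, and use $j!\ge(J/e)^j$ for $j\ge J$. We obtain
$$\|N\cdot P\|_1\le4M4^J\sum_{j\ge J}\frac{(JR/\sigma)^j}{\sqrt{j!}}\le4M4^J\sum_{j\ge J}16^{-j}\le8M4^{-J}\le8R.$$
Since $R\le\rho$, the lemma follows. □

For $P,P'\in\mathcal I_d(R)$, put $D=\psi'-\psi$. For $t\in[0,1]$, let $P^t\in\mathcal I_d(R)$ be the law with cumulant function $\psi+tD$.

**Lemma 4.** *Let $F=D_{\le m}$ with $3\le m\le K$. For $t\in[0,1]$,*
$$\big\|U_P(F)-U_{P^t}(F)-t\|F\|_{\mathcal F}^2\big\|_{L^2(P^t)}\le CR\exp\big(\|D_{\le m-1}\|_{\mathcal F}\big).$$

*Proof.* Leibniz's rule gives $U_P(F)=U_{P^t}(e^{tD(\partial)}F)$. The polynomial $e^{tD(\partial)}F$ is the sum of the terms
$$\frac{t^q}{q!\,l!}\big\langle\kappa_k'-\kappa_k,\;D_{j_1}\otimes\dots\otimes D_{j_q}\otimes\theta^{\otimes l}\big\rangle,$$
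over $q,l\ge0$ and $j_1,\dots,j_q\ge3$ with $3\le k=j_1+\dots+j_q+l\le m$.

The terms with $q=0$ sum to $F$. Those with $q=1$ and $l=0$ sum to $t\|F\|^2_{\mathcal F}$. In every other term all the $j_i$ are less than $m$, and the indices of $\kappa_k'-\kappa_k$ split into two nonempty groups. By (14), such a term has $\mathcal F$-norm at most
$$\frac{2R}{q!\sqrt{l!}}\prod_i\|D_{j_i}\|.$$
The Cauchy–Schwarz inequality gives $\sum_{3\le j<m}\|D_j\|\le\|D_{\le m-1}\|_{\mathcal F}$. Sum the bounds and apply Lemma 2 under $P^t$. □

#### Completion of the proof of Theorem 2

For a probability vector $\alpha$, the Hellinger transform of $\mathcal E$ is $\mathsf H_{\mathcal E}(\alpha)=\int\prod_{\alpha_i>0}(dP_i)^{\alpha_i}$. We use the following facts from [13]. Applying a Markov kernel can only increase this transform. Two sequences of experiments with the same finite parameter set are asymptotically equivalent if and only if the difference of their transforms tends to zero for every $\alpha$. Also, by Hölder's inequality, changing each density by $o(1)$ in $L^1$ changes the transform by $o(1)$.

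With $\delta_{ij}=\delta(P_i,P_j)$, it is thus enough to prove that
$$\mathsf H_{\mathcal E}(\alpha)=\exp\Big(-\frac12\sum_{i<j}\alpha_i\alpha_j\delta_{ij}^2\Big)+o(1),\tag{17}$$
since the exponential is the transform of (8). We discard the indices with $\alpha_i=0$. Passing to subsequences, we assume that each $\delta_{ij}$ has a limit in $[0,\infty]$.

**Step 1: distant laws.** Suppose that $\delta(P,P')\to\infty$ for two members of $\mathcal E$. Fix $y\ge1$. Let $m$ be the least integer with $\|D_{\le m}\|_{\mathcal F}\ge y$; by (10), eventually $m\le K$. Put $F=D_{\le m}$ and $W=U_P(F)$. Lemmas 2 and 4 give, eventually,
$$\|W\|_{L^2(P)}\le2\|F\|_{\mathcal F},\qquad\big\|W-\|F\|^2_{\mathcal F}\big\|_{L^2(P')}\le3\|F\|_{\mathcal F}.$$
By Chebyshev's inequality, the two errors of the test $\{W>\|F\|^2_{\mathcal F}/2\}$ sum to at most $52/y^2$. Hence $d_{TV}(P,P')\to1$. Hölder's inequality, on a separating set and on its complement, gives $\mathsf H_{\mathcal E}(\alpha)\to0$. This is (17).

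From now on all the $\delta_{ij}$ are bounded.

**Step 2: the likelihood ratio.** Let $P,P'$ satisfy (16), with $\delta(P,P')$ bounded. Put $F=D_{\le K}$ and $W=U_P(F)$. Every $P^t$ satisfies (16), and $|D(i\xi)|\le|\xi|^2$. By Fourier inversion, the density $p^t$ is continuously differentiable in $t$, and $\partial_tp^t$ is the density of $D\cdot P^t$. Lemmas 3 and 4 give
$$\partial_tp^t=\big(W-t\|F\|_{\mathcal F}^2\big)p^t+\eta_t,\qquad\sup_t\|\eta_t\|_1=O(\rho).$$
Solving this equation at each point of $\mathbb R^d$ yields
$$p'-e^{W-\|F\|_{\mathcal F}^2/2}p=\int_0^1e^{(1-t)W-(1-t^2)\|F\|_{\mathcal F}^2/2}\,\eta_t\,dt.$$
Take $y=\frac12\log(1/\rho)$. On $\{|W|\le y\}$ the right side has $L^1$ norm $O(\sqrt\rho)$. By Lemmas 2 and 4, $W$ is bounded in $L^2(P)$ and in $L^2(P')$. So $\{|W|>y\}$ has vanishing probability under both laws, and
$$\big\|p'-\mathbf 1_{\{|W|\le y\}}e^{W-\|F\|_{\mathcal F}^2/2}\,p\big\|_1\to0.\tag{18}$$

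**Step 3: condition (a).** We only use that every $P_i$ satisfies (16). Let $\overline P$ be the law with cumulant function $\overline\psi=\sum_i\alpha_i\psi_i$. It belongs to $\mathcal I_d(R)$ and satisfies (16). Put $F^i=(\psi_i-\overline\psi)_{\le K}$ and $W_i=U_{\overline P}(F^i)$. By linearity, $\sum_i\alpha_iW_i=0$. Applying (18) to each pair $(\overline P,P_i)$ gives
$$\mathsf H_{\mathcal E}(\alpha)=\exp\Big(-\frac12\sum_i\alpha_i\|F^i\|_{\mathcal F}^2\Big)\,\overline P\big(\max_i|W_i|\le y\big)+o(1).$$
The probability tends to one. Now (17) follows from (10) and the identity
$$\sum_i\alpha_i\|\psi_i-\overline\psi\|_{\mathcal F}^2=\sum_{i<j}\alpha_i\alpha_j\delta_{ij}^2.$$

**Step 4: condition (b).** For $c\in\{1,1-\varepsilon,1-2\varepsilon\}$, let $P_i^{(c)}=\gamma_s*P_i^{*c}$ and $\mathcal E^{(c)}=\{P_i^{(c)}\}$. These laws have covariance $a^2I$, where $a^2=c+s=1+O(\varepsilon)$. After division by $a$, they eventually belong to $\mathcal I_d(1.1R)$ and satisfy (16) with $1.1R$ in place of $R$. Condition (4) is unaffected.

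The cumulants of order $k\ge3$ are multiplied by $ca^{-k}$. This factor tends to one uniformly in $k\le K$, because $\varepsilon K=\rho^{2/3}$. The orders $k>K$ remain negligible by (10). The pairwise distances are therefore $\delta_{ij}+o(1)$, and by Step 3 each $\mathsf H_{\mathcal E^{(c)}}(\alpha)$ equals the right side of (17).

The experiment $\mathcal E^{(1)}$ is obtained from $\mathcal E$ by a Markov kernel. This proves the upper bound in (17).

For the lower bound, write $\approx$ for equality up to $o(1)$ in total variation. By (b),
$$P_i\approx P_i^{*\varepsilon}*Q_i*P_i^{(1-2\varepsilon)},\qquad Q_1*P_i^{(1-\varepsilon)}\approx P_1^{*\varepsilon}*P_i^{*(1-\varepsilon)}\approx P_1^{*\varepsilon}*Q_i*P_i^{(1-2\varepsilon)}.$$
By (11), the rightmost laws in these two chains differ in norm by at most
$$\varepsilon\,\big\|(\psi_1-\psi_i)\cdot P_i^{(1-2\varepsilon)}\big\|_1.$$
The function $(1-2\varepsilon)(\psi_1-\psi_i)$ is the difference of two cumulant functions from $\mathcal E^{(1-2\varepsilon)}$. After rescaling, Lemmas 2 and 3 show that the last display is $O(\varepsilon)$. Hence $P_i\approx Q_1*P_i^{(1-\varepsilon)}$ for every $i$. The kernel "convolve with $Q_1$" does not depend on $i$, so
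$$\mathsf H_{\mathcal E}(\alpha)\ge\mathsf H_{\mathcal E^{(1-\varepsilon)}}(\alpha)-o(1).$$

This proves (17) and the equivalence. Asymptotic equivalence preserves pairwise total variation distances up to $o(1)$. In $\mathcal G$ these distances equal $2\Phi(\delta_{ij}/2)-1$, which gives (3). □

### 5.2 Proof of Theorem 3

#### Preliminary

Let $m=\lfloor\min\{\log d/(6\ell),R^{-3/4}\}\rfloor$. Then $\lambda:=m^{3/2}R\to\infty$ and $mR\to0$.

Let $p$ be the centered law on $\mathbb R$ with Gaussian part $1/2$ and Lévy density $\frac32R^{-3}$ on $[0,R]$. It belongs to $\mathcal I_1(R)$. The derivative of its cumulant function is $B(\theta)=\theta+\frac{3R}{16}\theta^2+\cdots$, and $B\prec R^{-1}e^{Rz}$. Writing $B^m=\sum_jb_j\theta^j$, we have
$$b_j=0\ \ (j<m),\qquad b_{m+1}=\frac{3mR}{16},\qquad0\le b_j\le R^{-m}\frac{(mR)^j}{j!}.$$

Let $q$ be the polynomial of degree less than $2m$ such that
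$$\int_0^1u^jq(u)du=j!\,b_jR^{-j},\qquad0\le j<2m.$$
These moments are at most $R^{-m}m^{2m}$. The $i$th Legendre polynomial on $[0,1]$ is bounded by one and has squared norm $1/(2i+1)$. The absolute values of its coefficients sum to at most $6^i$. Expanding $q$ in this basis gives, eventually,
$$\sup_{[0,1]}|q|\le4m^2\,6^{2m}R^{-m}m^{2m}\le R^{-m}(12m)^{2m}\le R^{-3m}.$$

Put $a=R^{3m}$. Define $p'$ by adding $aq(x/R)/R$ to the Lévy density on $[0,R]$. The relative change is at most $R^2\le1/m$, and the moments of orders $0,1,2$ are unchanged. So $p'\in\mathcal I_1(R)$. The two cumulant functions differ by
$$a\int_0^1e^{R\theta u}q(u)du=a\Big(B(\theta)^m+\sum_{j\ge2m}c_j\theta^j\Big),\qquad|c_j|\le2R^{-m}\frac{(12mR)^j}{j!}.$$

#### Completion of the proof of Theorem 3

Let $d_0=\lceil(\lambda a^2m!)^{-1}\rceil$. Eventually $d_0\le R^{-6m}\le d$. Also $1/\lambda\le a^2m!\,d_0\to0$. Take $P=p^{\otimes d_0}$ and $P'=p'^{\otimes d_0}$. Appending $d-d_0$ standard normal coordinates changes neither distance. The term of degree $m+1$ gives
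$$\delta(P,P')^2\ge(m+1)!\,d_0a^2b_{m+1}^2\ge(3/16)^2\lambda\to\infty.$$

Both laws have the convolution factor $\mu=P^{*(1-1/m)}$, with infinitely divisible cofactors. The first two claims of Lemma 2, and (15), do not require $\rho$ to be small. After standardizing $\mu$, Lemma 2 gives
$$\Big\|\Big(\sum_{i\le d_0}B(\theta_i)^m\Big)\cdot\mu\Big\|_1\le(1-1/m)^{-m/2}\sqrt{m!\,d_0}\le2\sqrt{m!\,d_0}.$$
The Gaussian part of $\mu$ is at least $I/4$. By (15) and $j!\ge(2m/e)^j$, the terms with the $c_j$ contribute at most
$$\sqrt{d_0}\sum_{j\ge2m}2^j\sqrt{j!}\,|c_j|\le2\sqrt{d_0}\,R^{-m}\sum_{j\ge2m}(28\sqrt m\,R)^j\le4\sqrt{d_0}\,(784\,mR)^m\le\sqrt{d_0}$$
eventually. By (11), $\|P-P'\|_1\le3a\sqrt{m!\,d_0}\to0$. □

### 5.3 Proof of Proposition 1

The Lévy measure of $X$ is the image of $h(u)\,du\,dt$ under $(u,t)\mapsto uv(t)/\sqrt{m_2}$. On $\mathcal P_\Lambda$ we have $1/(12\Lambda^4)\le m_2\le\Lambda^3$, and (9) gives $|v|^2\le C_1/\Delta$ almost everywhere. The law $P$ of $X$ thus belongs to $\mathcal I_n(R)$, with $R$ a fixed multiple of $\Delta^{-1/2}$.

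We have $\kappa_k=m_km_2^{-k/2}\int v^{\otimes k}$ and $\Gamma(t,t')=\langle v(t),v(t')\rangle$. So (2) equals (6). Moreover,
$$n=\int|v|^2\le2\int_{\mathcal T}|v|^2\le2C_1T^{C_1}/\Delta.$$
Hence $\log(n/R)=O(\log T)=o(\Delta^{1/3})$, and (4) holds.

To verify (b), set $\beta=\varepsilon/(3\Lambda^2)$ and $\tau=4m_2s/\beta$. Then
$$\beta\Delta\asymp\Delta^{2/3}\gg\log T,\qquad1/\tau\ge c\,\Delta^{2/3}/\log T\gg\log T.$$
Let $\mathcal J$ be an interval of length $1/\Lambda$ on which $h\ge1/\Lambda$. Let $q$ be the density of $U+\sqrt\tau\zeta$, where $U$ is uniform on the middle third of $\mathcal J$ and $\zeta$ is an independent standard normal variable. Since $q\le3\Lambda$, we have $\beta q\mathbf 1_{\mathcal J}\le\varepsilon h$.

It follows that $P^{*\varepsilon}$ has as a convolution factor the law of $m_2^{-1/2}\sum_ju_jv(t_j)$. Here $(u_j,t_j)$ is a Poisson process with intensity $\beta q(u)\mathbf 1_{\mathcal J}(u)\mathbf 1_{\mathcal T}(t)$. Removing $\mathbf 1_{\mathcal J}$ changes this law in total variation by at most the added mass, which is bounded by
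$$2\beta T^{C_1}\exp\big(-1/(18\Lambda^2\tau)\big)\to0.$$
After this change, $u_j=U_j+\sqrt\tau\zeta_j$. Given the $t_j$ and $U_j$, the sum is Gaussian with covariance $\tau\Sigma/m_2$, where $\Sigma=\sum_jv(t_j)v(t_j)^\top$. By (9), $\mathbb E\Sigma\succeq\beta I/2$.

We use the matrix Chernoff inequality [18, Theorem 1.1]. Consider a finite sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum is at most $\mu/2$ with probability at most $ne^{-\mu/(8B)}$. Approximating a Poisson count by binomial counts extends this to $\Sigma$. Thus $\Sigma\succeq\beta I/4$ outside an event of probability at most
$$n\exp\big(-\beta\Delta/(16C_1)\big)\to0.$$
Outside that event the conditional covariance is at least $sI$, so the conditional law has the factor $\gamma_s$. This proves (b). All the bounds are uniform in $h$. □

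### 5.4 Proof of Theorem 1

The following lemma is proved in the Appendix.

**Lemma 5.** *The functions $g_i$ of Section 2 satisfy (9), with $C_1$ depending only on $H$. For each fixed $k\ge3$, $\Gamma_k\sim c_k(H)\,n\Delta^{2-k}$ as $n\to\infty$, with $0<c_k(H)<\infty$ and $c_k(1/2)=1$.*

Part 1 follows from Lemma 5, Proposition 1 and Theorem 2. It is uniform because those results allow the drivers to depend on $T$.

Since $|\Gamma|\le C_1/\Delta$ and $\iint\Gamma^2=n$, we have $\Gamma_j\le n(C_1/\Delta)^{j-2}$. Also $|m_j|\le\Lambda^{j+1}$. So for fixed $k\geq2$, the terms of order greater than $k$ in (6) sum to $O(T\Delta^{-k})$, uniformly over the drivers. With Lemma 5 and part 1, this gives (7).

The same bound shows that the distance $\delta$ to the Brownian driver satisfies $\delta^2=O(T/\Delta^2)$ uniformly on $\mathcal P_\Lambda$. For even densities, $\delta^2=O(T/\Delta^3)$. This proves sufficiency in part 3.

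For necessity, take $h=3/4$ on $[-1,1]$ and zero elsewhere. Obtain $h'$ by adding, on $[-1,1]$, one quarter of the Legendre polynomial of degree $k$. Use $k=3$ for the full class and $k=4$ for the even subclass. The two parameters give the same law in the Gaussian experiment. If $T/\Delta^{k-1}\not\to0$, then by (7) the distance between their laws in the experiment (5) does not tend to zero. The experiments are therefore not asymptotically equivalent. □

## Appendix

### Proof of Lemma 5

The case $H=1/2$ is immediate, so let $H>1/2$. By a change of time scale we may take $\Delta=1$. Constants now depend on $H$ and $k$.

The Fourier transform of $g$ satisfies $|\widehat g(\xi)|=c|1-e^{i\xi}||\xi|^{-H-1/2}$; see [17, Section 7.2]. For $0<|\omega|\le\pi$ it follows that
$$|\widehat g(\omega)|\ge c,\qquad\sum_{l\in\mathbb Z}|\widehat g(\omega+2\pi l)|\le C|\widehat g(\omega)|.$$
Let $\phi=\sum_ia_ig_i$ be a finite sum, with $i\in\mathbb Z$. Then $|\widehat\phi|=|\widehat a||\widehat g|$, where $\widehat a$ is $2\pi$-periodic. Fourier inversion, Cauchy–Schwarz and Plancherel give
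$$\|\phi\|_\infty\le C\int_{-\pi}^\pi|\widehat a||\widehat g|\le C\|\phi\|_2,\qquad\|\phi\|_2^2\ge c\sum_ia_i^2.$$
The first bound extends to the closed span $\overline V$ of all the $g_i$, $i\in\mathbb Z$.

For $1\le i\le n$, the function $g_i$ vanishes on $[n,\infty)$ and satisfies $|g_i(t)|\le C|t|^{H-3/2}$ for $t<0$. Hence, for $\phi\in V$,
$$\int_{-\infty}^{-y}\phi^2\le Cny^{2H-2}\|\phi\|_2^2.$$
Take $\mathcal T=[-y,n]$, with $y$ a large multiple of $n^{1/(2-2H)}$. After restoring the time scale, (9) follows.

Define $\varphi$ by $\widehat\varphi=\widehat g\,\big(\sum_l|\widehat g(\cdot+2\pi l)|^2\big)^{-1/2}$. This is the usual orthonormalization of translates: the functions $\varphi_j=\varphi(j-\cdot)$ form an orthonormal basis of $\overline V$. Let $\widetilde\Gamma=\sum_{j=1}^n\varphi_j\otimes\varphi_j$. Both $\Gamma$ and $\widetilde\Gamma$ are kernels of projections of rank $n$, so
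$$\|\Gamma-\widetilde\Gamma\|_2^2=2\sum_{j=1}^n\operatorname{dist}(\varphi_j,V)^2=o(n).$$
The last step holds because $\operatorname{dist}(\varphi_j,V)\to0$ as $\min(j,n-j)\to\infty$. Both kernels are bounded by $C$ and have $L^2$ norm $\sqrt n$. Hence $\Gamma_k=\iint\widetilde\Gamma^k+o(n)$. By translation invariance and monotone convergence,
$$\frac1n\iint\widetilde\Gamma^k=\frac1n\sum_{1\le j_1,\dots,j_k\le n}\Big(\int\varphi_{j_1}\cdots\varphi_{j_k}\Big)^2\longrightarrow c_k(H):=\sum_{j_2,\dots,j_k\in\mathbb Z}\Big(\int\varphi_0\varphi_{j_2}\cdots\varphi_{j_k}\Big)^2.$$
The limit is finite because $\iint|\widetilde\Gamma|^k\le Cn$. If it were zero, the continuous $k$-linear form $\int\phi_1\cdots\phi_k$ would vanish on $\overline V$. This is impossible, since $g\ge0$ and $\int g^k>0$. □
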